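\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{A Short Proof of the Basis Characterization\\ for the Linear Input Dependence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimum-cost flow model of Kaul and Rumpf, in which the flow on one arc may limit the flow on another. They showed that its bases consist of a spanning forest together with further variables for which a certain small matrix is nonsingular. We give a short, self-contained proof of this theorem. The small matrix is defined for an arbitrary set of variables, and node potentials show that a set of the right size is a basis exactly when the rows of this matrix are independent. Counting those rows then produces the forest. The proof uses no block elimination and no prior result on incidence matrices, and it applies unchanged to arbitrary linear inequality side constraints.
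\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure networks often supply one another. A pumping station, for instance, moves water only while it receives electricity. Lee et al.~2007 \cite{lee} modeled this \textit{input dependence} by adding binary side constraints to the \textit{minimum-cost network flow} (MCNF) problem. Kaul and Rumpf~2021 \cite{kr} introduced a continuous version, the \textit{linear input dependence model} (LIDM). Their main theorem describes its bases in terms of \textit{good spanning forests}, and it underlies their generalization of network simplex.

Descriptions of this kind come from the literature on equal flows. Ahuja et al.~1999 \cite{ahuja} treated a single set of arcs required to carry equal flow, Calvete~2003 \cite{calvete} treated several such sets, and Bah\c{c}eci and Feyzio\u{g}lu~2012 \cite{bahceci} treated proportional flows. For general side constraints the usual approach is to eliminate a spanning tree from the basis and keep a small working matrix, as in Kennington and Helgason~1980 \cite{kh}. Pilipchuk and Vecharynski~2008 \cite{pv} expressed such a matrix through fundamental cycles, and Holzhauser et al.~2016 \cite{hkt} used a tree and one cycle to handle a single budget constraint.

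\paragraph{Motivation and contributions}

Both the tree elimination approach and the proof in \cite{kr} begin from the linear algebra of the ordinary MCNF. They first locate trees in the basis, and then use the full rank of tree incidence matrices to eliminate them. Our purpose is to prove the theorem of Kaul and Rumpf \cite[Theorem~1]{kr}, in both directions, without either step. We define their matrix $\bD$ before knowing that there is a forest, and we test its rows instead of its columns. A cycle would give $\bD$ more rows than columns, so this one test yields the forest, its number of components, and the nonsingularity of $\bD$.

The tools are familiar. That a left null vector of an incidence matrix is constant on components is the textbook way to find its rank \cite[Section~8.3]{gr}, and summing rows over components is the matrix form of contraction \cite[Chapter~3]{oxley}. Potentials with one offset per tree also appear in the pricing step of \cite[Section~5.1]{kr}, which follows \cite{calvete,bahceci} and takes the basis theorem as given. Our contribution is to notice that such potentials, with a count, already prove the theorem.

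\paragraph{Structure of this paper}

Section~\ref{sec:formulation} recalls the model. Section~\ref{sec:structure} contains the proof and compares it with earlier arguments, and Section~\ref{sec:conclusion} concludes. A small example is given in Appendix~\ref{app:example}.

\section{Model Formulation}
\label{sec:formulation}

In this section we recall the LIDM in its equality form, called the \mbox{LIDM-B} in \cite{kr}. Let $G=(V,E)$ be a connected directed network on $m$ nodes. Connectivity, components, and cycles are always understood without regard to direction. Let $I \subseteq E\times E$ be a set of $p$ \textit{interdependencies} $(ij,kl)$, each with a \textit{parent} arc $ij$ and a \textit{child} arc $kl$. The program is
\begin{alignat}{2}
	\min \quad& \sum_{ij\in E} c_{ij}x_{ij} && \\
	\label{eqn:node} \mathrm{s.t.} \quad& \sum_{j:ij\in E} x_{ij} - \sum_{j:ji\in E} x_{ji} = b_i &\qquad& \forall i\in V \\
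	\label{eqn:link} & x_{kl} - \alpha_{ij}^{kl}x_{ij} + s_{ij}^{kl} = \beta_{ij}^{kl} && \forall (ij,kl)\in I \\
	& \mathbf{0}\le\mathbf{x}\le\mathbf{u}, \quad \mathbf{0}\le\mathbf{s} &&
\end{alignat}
The \textit{node rows} (\ref{eqn:node}) and \textit{linking rows} (\ref{eqn:link}) make up the constraint matrix
\begin{align}
	\bA = \begin{bmatrix} \mathbf{\hat{A}} & \mathbf{0} \\ \mathbf{\hat{Q}} & \mathbf{I} \end{bmatrix}
\end{align}
where $\mathbf{\hat{A}}$ is the incidence matrix of $G$, $\mathbf{\hat{Q}}$ holds the flow coefficients in (\ref{eqn:link}), and the identity block belongs to the slack variables.

Kaul and Rumpf assume that the arcs outside all interdependencies contain a spanning tree of $G$. We need only the weaker assumption that $G$ is connected, and we use none of their other conditions on the data.

\section{Problem Structure and Basis}
\label{sec:structure}

In this section we fix our terminology and prove the characterization. The only result that we take from linear algebra is the rank--nullity theorem.

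\subsection{Terminology}
\label{subsec:terminology}

Following \cite{kr}, parent arcs, child arcs, and slack variables are called \textit{interdependent}, and all other arcs are called \textit{independent}. We identify an arc with its flow variable. For a set $X$ of variables, $\bA_X$ denotes the corresponding columns of $\bA$. A set $B$ is \textit{basic} if the columns of $\bA_B$ form a basis of the column space of $\bA$. A \textit{basis} $(B,L,U)$ of the program is a basic set $B$ with a partition of the other variables into a set $L$ held at lower bounds and a set $U$ held at upper bounds.

A \textit{potential} $\bpi\in\mathbb{R}^{m+p}$ has one entry for each node and one for each interdependence. It \textit{annihilates} $X$ if $\bpi'\bA_X=\mathbf{0}$, where the prime denotes the transpose. It is \textit{trivial} if it is constant on $V$ and zero on $I$. For a single variable $e$ we have
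\begin{align}
	\label{eqn:column} \bpi'\bA_e = \begin{cases}
		\pi_i-\pi_j & \text{if $e$ is an independent arc $ij$} \\
		\pi_i-\pi_j+\sum_{t\in I}\pi_t\hat{Q}_{t,ij} & \text{if $e$ is an interdependent arc $ij$} \\
		\pi_t & \text{if $e$ is the slack variable of $t\in I$}
	\end{cases}
\end{align}

\subsection{Basis Characterization}
\label{subsec:basis}

We start by expressing the definition of a basic set in terms of potentials.

\begin{observation}
	\label{obs:basic} A set $B$ is basic if and only if $|B|=m+p-1$ and only trivial potentials annihilate $B$.
\end{observation}

To see this, note from (\ref{eqn:column}) that the trivial potentials, which form a line, annihilate every variable. Conversely, a potential that annihilates every variable is zero on $I$ because of the slacks. It therefore agrees at the two ends of every arc, and so it is trivial since $G$ is connected. By rank--nullity $\bA$ has rank $m+p-1$, and $\bA_B$ attains this rank exactly when only trivial potentials annihilate $B$.

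Now let $B$ be any set of variables. Write $F$ for its independent arcs, $S$ for its interdependent variables, and $r=|S|$. Let $T_1,\dots,T_q$ be the node sets of the components of $(V,F)$, in any order and including isolated nodes. We do not assume that $F$ is a forest. Define the $(q-1+p)\times r$ matrix $\bD$ from $\bA_S$ by summing the node rows within each of $T_1,\dots,T_{q-1}$, discarding the node rows of $T_q$, and keeping the $p$ linking rows. Thus the row for $T_h$ has a $1$ for each arc of $S$ leaving $T_h$, a $-1$ for each arc of $S$ entering $T_h$, and zeros elsewhere.

\begin{lemma}
	\label{lemma:rows} A set $B$ of $m+p-1$ variables is basic if and only if the rows of $\bD$ are linearly independent.
\end{lemma}

\begin{proof}
	By (\ref{eqn:column}), a potential $\bpi$ annihilates $F$ exactly when it is constant on each $T_h$. Subtracting a trivial potential changes neither what $\bpi$ annihilates nor whether it is trivial, so we need only consider those $\bpi$ that are also zero on $T_q$. Such a potential is given by an arbitrary vector $\bsig\in\mathbb{R}^{q-1+p}$ listing its values on $T_1,\dots,T_{q-1}$ and its entries on $I$, and it is trivial exactly when $\bsig=\mathbf{0}$. The definition of $\bD$ gives $\bpi'\bA_S=\bsig'\bD$. Hence a nontrivial potential annihilates $B$ if and only if $\bsig'\bD=\mathbf{0}$ for some $\bsig\ne\mathbf{0}$, and Observation~\ref{obs:basic} applies.
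\end{proof}

As in \cite{kr}, we call $F$ a \textit{good $(r-p+1)$-spanning forest} with respect to $S$ if $(V,F)$ is a forest with $q=r-p+1$ components and $\bD$ is nonsingular. For such a forest $\bD$ is precisely the $r\times r$ matrix of \cite[equation~(10)]{kr}. A $0\times0$ matrix counts as nonsingular.

\begin{theorem}[Kaul and Rumpf \cite{kr}]
	\label{thm:basis} A partition $(B,L,U)$ of the variables is a basis of the \textup{LIDM-B} if and only if $|B|=m+p-1$ and the independent arcs of $B$ form a good $(r-p+1)$-spanning forest of $G$ with respect to the set $S$ of the $r$ interdependent variables of $B$.
\end{theorem}

\begin{proof}
	By Observation~\ref{obs:basic} both conditions require $|F|+r=m+p-1$, so assume this. The number of rows of $\bD$ minus its number of columns is then
	\begin{align}
		\label{eqn:count} (q-1+p)-r = |F|-(m-q)
	\end{align}
	If the arcs of $F$ are inserted one at a time, exactly $m-q$ of them merge two components and each of the others closes a cycle. So (\ref{eqn:count}) is nonnegative, and the rows of $\bD$ are independent if and only if (\ref{eqn:count}) is zero and $\bD$ is nonsingular. The left side of (\ref{eqn:count}) is zero exactly when $q=r-p+1$, and the right side is zero exactly when $F$ is a forest. Lemma~\ref{lemma:rows} completes the proof.
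\end{proof}

\subsection{Discussion}
\label{subsec:discussion}

Table~\ref{table:comparison} compares this argument with the original one, which is the only other proof of Theorem~\ref{thm:basis} that we know of. Each proof sums rows over components, since that is how $\bD$ is defined. The saving is that we never examine linear relations among the columns of $F$. We do not have to show that a cycle gives dependent columns, or that a tree gives independent ones.

\begin{table}[ht]
	\centering
	\small
	\begin{tabular}{l l l}
		\hline \textbf{Step} & \textbf{Proof in \cite{kr}} & \textbf{This proof} \\
		\hline Rank of $\bA$ & from the cited rank of $\mathbf{\hat{A}}$ & Observation~\ref{obs:basic} \\
		Basic arcs connect $V$ & separate block argument & not needed \\
		$F$ has no cycle & adapted from the MCNF proof & equation (\ref{eqn:count}) \\
		$F$ has $r-p+1$ components & separate lemma & equation (\ref{eqn:count}) \\
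		Rank of tree matrices & cited & not needed \\
		Passage from $\bA_B$ to $\bD$ & block reduction and rank count & $\bpi'\bA_S=\bsig'\bD$ \\
		\hline
	\end{tabular}
	\caption{The ingredients of the two proofs of Theorem~\ref{thm:basis}.}
	\label{table:comparison}
\end{table}

The same saving holds against the tree elimination approach \cite{kh,pv}. That approach takes as input the classical theorem that the basic sets of the MCNF are its spanning trees, and it produces a $p\times p$ working matrix which would still have to be related to $\bD$. Here the classical theorem is a consequence, since it is the case $p=r=0$ of Theorem~\ref{thm:basis}.

The remaining preliminary facts of \cite[Section~4.2]{kr} are also consequences. For a basic set $B$ we have $r\ge p$ because $q\ge1$. If $C\subseteq V$ is a component of the graph formed by all arcs of $B$, then the potential equal to $1$ on $C$ and $0$ elsewhere annihilates $B$. It must be trivial, so $C=V$. Their rank criterion \cite[Lemma~2]{kr} is the case of Lemma~\ref{lemma:rows} in which $\bD$ is square.

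Finally, all that we used about $\mathbf{\hat{Q}}$ is that its columns vanish on the independent arcs. Theorem~\ref{thm:basis} therefore holds with the same proof for any side constraints $\mathbf{\hat{Q}}\mathbf{x}\le\boldsymbol{\beta}$, where an arc is called independent if it occurs in none of them.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Among sets of $m+p-1$ variables, the three requirements of a good spanning forest amount to the single requirement that $\bD$ have independent rows, and potentials show directly that this is what it means to be basic. The basis theorem behind the algorithm of \cite{kr} thus follows from rank--nullity and a count of arcs. It may be worth asking whether the same approach shortens the corresponding arguments for networks with gains, where an annihilating potential need not be constant on a component.

\appendix

\section{Numerical Example}
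\label{app:example}

In this appendix we illustrate why Lemma~\ref{lemma:rows} tests rows. Let $V=\{1,2,3,4\}$, with independent arcs $12$, $23$, $31$, $34$ and one interdependence $x_{24}\le\alpha x_{14}+\beta$. A basic set has $m+p-1=4$ variables. The sets $B_1=\{12,23,14,24\}$ and $B_2=\{12,23,31,24\}$ both have components $T_1=\{1,2,3\}$ and $T_2=\{4\}$, and their matrices are
\begin{align*}
	\bD_1=\begin{bmatrix} 1 & 1 \\ -\alpha & 1 \end{bmatrix}
	\qquad\text{and}\qquad
	\bD_2=\begin{bmatrix} 1 \\ 1 \end{bmatrix}
\end{align*}
The independent arcs of $B_1$ form a forest, so $\bD_1$ is square, and $B_1$ is basic exactly when $\alpha\ne-1$. Those of $B_2$ form a triangle, so $\bD_2$ has one surplus row. The columns of $\bD_2$ do not reveal the triangle, since $\bD_2$ has full column rank. Its rows do: $\bsig=(1,-1)'$ gives the nontrivial potential $\bpi=(1,1,1,0\mid-1)'$, which annihilates $B_2$.

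\end{document}
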